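\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Zg}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\setV}{\mathcal{V}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\setY}{\mathcal{Y}}
\newcommand{\setU}{\mathcal{U}}
\newcommand{\setM}{\mathcal{M}}
\newcommand{\setH}{\mathcal{H}}
\newcommand{\setR}{\mathcal{R}}

\begin{document}
\title{A short proof of the coset code rate region for multiple access channels with states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the rate region that Padakandla and Pradhan obtained with coset codes over finite fields for the two-user discrete memoryless multiple access channel with states known non-causally at the transmitters. Correlated states and cost constraints are allowed. The proof consists of one identity, a first moment estimate, Jensen's inequality and the weak law of large numbers. It needs no covering, packing or Markov lemma. The same computation shows that nested coset codes over a large enough field achieve the Gelfand--Pinsker capacity. With a layer of random binning, it also yields the combined structured and unstructured regions over fields and over $\Zg_{p^r}$. For a general finite Abelian group we prove the corresponding region when both users share the weights that enter its definition. An example over a group of order $12$ shows that the region with separately optimized weights is not achievable in general.
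\end{abstract}

\section{Introduction}
Random coding arguments are easiest when codewords and codebooks are drawn independently. Some problems require giving this up. K\"orner and Marton \cite{KM} found that two encoders can gain by using the same linear code. Philosof and Zamir \cite{PZ} found such a gain on a binary additive multiple access channel with states distributed at the transmitters (MAC-DSTx). Padakandla and Pradhan \cite{PP} extended it to every discrete MAC-DSTx. Their main theorem \cite[Theorem 4]{PP} states that, for any test channel whose auxiliary variables $V_1,V_2$ lie in a finite field, all rate pairs with
\begin{equation}\label{eq:main}
R_1+R_2\le \min\{H(V_1|S_1),H(V_2|S_2)\}-H(V_1+V_2|Y)
\end{equation}
are achievable.

The work in their proof comes from the dependence between the two codebooks. A second moment argument shows that each encoder finds a typical codeword. A Markov lemma, based on an exponential bound for atypical sequences, shows that the two choices are jointly typical. Two independence lemmas then separate the transmitted cosets from the competing codewords. Later treatments keep this architecture. Lim et al.\ \cite{Lim} develop a different Markov lemma and a packing lemma for nested linear codes, and the analyses in \cite{HSP,Pad} pair a covering bound with a packing bound. Does the dependence have to be analyzed at all?

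In this article we show that it does not. We describe the cosets by their syndromes, and let each of the three terminals sample from the test channel conditioned on a syndrome. Fix an outcome $\omega$, that is, the states, the two codewords and the channel output. Given the parity check matrix, the probability that $\omega$ occurs and the decoder finds the sum of the codewords is exactly
\[
\frac{P(\omega)}{K_1K_2K_3}.
\]
Here $P(\omega)$ is the i.i.d.\ probability of $\omega$, and each $K_i$ is the normalized mass of one coset. A one-line estimate gives $\E K_i\le 1+o(1)$ for typical $\omega$. The $K_i$ are dependent, but Jensen's inequality needs only their separate means. Summing over $\omega$ finishes the proof.

We follow the three stages of \cite{PP}. The first stage, in section \ref{sec:one}, is the complete proof of (\ref{eq:main}). In section \ref{sec:ptp} we delete one user from that proof and recover \cite[Theorem 2]{PP}, which says that nested coset codes achieve the capacity of a point-to-point channel with state. The second stage, in section \ref{sec:two}, adds an unstructured layer and proves \cite[Theorem 5]{PP}, boundary points included, without rate splitting or Fourier--Motzkin elimination. The third stage, in section \ref{sec:three}, concerns groups, for which \cite{PP} omits proofs. We prove \cite[Theorem 6]{PP}, on $\Zg_{p^r}$. The extension to all finite Abelian groups, \cite[Theorem 7]{PP}, is false as printed. We prove it with one weight vector common to both users, and give a counterexample to the printed form in the appendix.

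The ingredients have a history. Placing the messages in syndromes that add is the idea of \cite{PZ}. Sampling a codeword from a source distribution restricted to a coset is Muramatsu's constrained random number generator \cite{Mur}, and Muramatsu and Miyake \cite{MM} use it as a decoder too. Our closest antecedent is the technique of Yassaee, Aref and Gohari \cite{YAG}, who bound the success probability of stochastic encoders and decoders by Jensen's inequality applied to a reciprocal of a product. They treat independently drawn codewords, for the Gelfand--Pinsker and Berger--Tung problems among others. Fixing part of a bin index in advance, as we do, is standard in the random binning method of \cite{OSRB}. That method would also call for a proof that the bin indices are nearly uniform and a comparison of two distributions in total variation. Neither step is needed here.

Our contribution is the observation that, in syndrome form and with independent dithers, the technique of \cite{YAG} applies to terminals that share one linear code and disposes of their dependence at no cost. No result of \cite{PP} is used. The only coding theorem we quote is the Gelfand--Pinsker converse, which serves to identify the rate in section \ref{sec:ptp} as the capacity.

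\section{Preliminaries: Notation and two standard facts}
\subsection{Notation}
All alphabets are finite, logarithms are to base $2$, and $\F_q$ is the field with $q$ elements. The symbol $+$ also denotes addition in the field or group at hand. We write $P$ for a single-letter pmf, for its $n$-fold product, and for their marginals and conditionals. In proofs, $s,u,v,y,z$ denote sequences of length $n$. The symbol $\Pr$ refers to the operation of a random code.

\subsection{Typicality and convexity}
Given $P$ and $\eps>0$, let $T$ be the set of sequences $\omega$ of length $n$ with $P(\omega)>0$ that have the following two properties. First,
\[
2^{-n(H(A|B)+\eps)}\le P(a|b)\le 2^{-n(H(A|B)-\eps)}
\]
for every pair $A,B$ of functions of a single letter, where $a,b$ are the corresponding sequences read off $\omega$. Second, the average along $\omega$ of each cost function exceeds its mean by at most $\eps$. Up to relabelling there are finitely many pairs $A,B$, so the weak law of large numbers gives $P(T)\to1$.

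The function $1/(abc)=e^{-\ln a-\ln b-\ln c}$ is convex for $a,b,c>0$. Hence positive random variables $K_1,K_2,K_3$, however they depend on one another, satisfy
\begin{equation}\label{eq:jensen}
\E\frac1{K_1K_2K_3}\ge\frac1{\E K_1\,\E K_2\,\E K_3}.
\end{equation}

\section{MAC-DSTx: Definitions and test channels}
\subsection{Codes and achievability}
The state pairs $S=(S_1,S_2)$ are i.i.d.\ with pmf $W_S$. The channel is memoryless with transition law $W(y|x_1,x_2,s)$. Transmitter $j$ knows the whole sequence $S_j^n$ in advance and has a cost function $\kappa_j:\setX_j\times\setS_j\to[0,\infty)$.

\begin{definition}
A code consists of message sets $\setM_1,\setM_2$, encoders $\setM_j\times\setS_j^n\to\setX_j^n$ and a decoder $\setY^n\to\setM_1\times\setM_2$. The messages are uniform and independent of each other and of the states. A pair $(R_1,R_2)\in[0,\infty)^2$ is achievable at cost $\btau=(\tau_1,\tau_2)$ if, for every $\eta>0$ and all large $n$, some code has $\frac1n\log|\setM_j|\ge R_j-\eta$, average error probability at most $\eta$, and expected cost per letter at most $\tau_j+\eta$, for $j=1,2$. The capacity region $\CC(\btau)$ is the closed convex hull of the achievable pairs.
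\end{definition}

\begin{definition}\label{def:test}
A test channel for $\btau$ consists of maps $f_1,f_2$ and a single-letter pmf
\[
P(s,v_1,v_2,y)=W_S(s)\,P(v_1|s_1)\,P(v_2|s_2)\,W\big(y\,|\,f_1(v_1,s_1),f_2(v_2,s_2),s\big)
\]
such that $\E\,\kappa_j(f_j(V_j,S_j),S_j)\le\tau_j$ for $j=1,2$.
\end{definition}

The regions of \cite{PP} are closed convex hulls of unions over test channels, so it suffices to treat one test channel at a time. If a test channel exists, then $(0,0)$ is achievable: each user sends the cheapest input for its state.

\subsection{Fixing the randomness}\label{sec:fix}
In our codes, encoder $j$ selects a sequence $v_j$ and sends $f_j(v_j,s_j)$, computed letter by letter. Call a transmission \emph{good} if its outcome $\omega=(s,v_1,v_2,y)$ lies in $T$ and both messages are decoded correctly.

It is enough to construct, for arbitrarily small $\eps$, a random code of the required rates with $\Pr(\text{good})\to1$. Indeed, a terminal that samples can make its draw in advance for each of its possible inputs, so the random code is a mixture of deterministic codes. One of these has $\Pr(\text{good})$ at least the average. Its error probability is $o(1)$, and the expected cost of user $j$ is at most $\tau_j+\eps+o(1)\max\kappa_j$.

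\section{Stage I: The coset code region over a finite field}\label{sec:one}
\begin{thm}\label{thm:main}
Let $P$ be a test channel for $\btau$ with $V_1,V_2\in\F_q$. Every $(R_1,R_2)\in[0,\infty)^2$ that satisfies (\ref{eq:main}) belongs to $\CC(\btau)$.
\end{thm}

The two users write their messages in different parts of a syndrome and leave a third part empty. The empty part lets the receiver find the sum of the codewords, and the syndrome of that sum displays both messages.

\begin{proof}
Put $Z=V_1+V_2$ and $h=\min_jH(V_j|S_j)$. Since $\CC(\btau)$ is closed and contains the origin, we may assume that (\ref{eq:main}) is strict. Take any $\eps>0$ with $R_1+R_2+H(Z|Y)+5\eps\le h$, and let
\[
l_j=\Big\lceil\frac{nR_j}{\log q}\Big\rceil\ \ (j=1,2),\qquad
l_0=\Big\lceil\frac{n(H(Z|Y)+2\eps)}{\log q}\Big\rceil,\qquad k=l_1+l_2+l_0 .
\]
For large $n$ we have $k\log q\le n(h-2\eps)$. Every $\omega=(s,v_1,v_2,y)\in T$, with $z=v_1+v_2$, then satisfies
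\begin{equation}\label{eq:small}
q^kP(v_j|s_j)\le2^{-n\eps},\qquad q^{-l_0}/P(z|y)\le2^{-n\eps}.
\end{equation}

\emph{The code.} Draw a matrix $\Phi\in\F_q^{k\times n}$ and dithers $b_1,b_2\in\F_q^k$ uniformly and independently. Let $\Psi$ consist of the last $l_0$ rows of $\Phi$. The messages $m_j\in\F_q^{l_j}$ determine the syndromes
\[
t_1=b_1+(m_1,0,0),\qquad t_2=b_2+(0,m_2,0).
\]
Encoder $j$ draws $v_j$ from $P(\cdot|s_j)$ conditioned on $\Phi v_j=t_j$. The decoder draws $\hat z$ from $P(\cdot|y)$ conditioned on $\Psi\hat z$ being equal to the last $l_0$ coordinates of $b_1+b_2$. It outputs the first $l_1+l_2$ coordinates of $\Phi\hat z-b_1-b_2$. A terminal whose conditional distribution is undefined acts arbitrarily.

\emph{The analysis.} Fix $\omega\in T$. Let $E_\omega$ be the event that $t_j=\Phi v_j$ for both $j$, the outcome is $\omega$, and $\hat z=z$. On $E_\omega$ the transmission is good, because $\Phi z-b_1-b_2=(m_1,m_2,0)$. The pair $(t_1,t_2)$ is uniform and independent of $\Phi$ and the states. Multiplying the probabilities of the successive steps gives
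\begin{equation}\label{eq:identity}
\Pr(E_\omega|\Phi)=P(s)\cdot\frac{P(v_1|s_1)}{K_1}\cdot\frac{P(v_2|s_2)}{K_2}\cdot P(y|s,v_1,v_2)\cdot\frac1{K_3}=\frac{P(\omega)}{K_1K_2K_3},
\end{equation}
where
\[
K_j=q^k\sum_{v':\,\Phi v'=\Phi v_j}P(v'|s_j)\quad(j=1,2),\qquad
K_3=\frac1{P(z|y)}\sum_{z':\,\Psi z'=\Psi z}P(z'|y).
\]
A uniform matrix maps any fixed nonzero vector to a uniform vector. So each $v'\ne v_j$ enters its sum with probability $q^{-k}$, each $z'\ne z$ enters with probability $q^{-l_0}$, and
\begin{equation}\label{eq:means}
\E K_j\le1+q^kP(v_j|s_j),\qquad \E K_3\le1+q^{-l_0}/P(z|y).
\end{equation}
By (\ref{eq:jensen}) and (\ref{eq:small}), $\Pr(E_\omega)\ge P(\omega)(1+2^{-n\eps})^{-3}$. The events $E_\omega$ are disjoint, so
\[
\Pr(\text{good})\ge P(T)\,(1+2^{-n\eps})^{-3}\longrightarrow1 .\qedhere
\]
\end{proof}

\begin{remark}
The Markov chain $V_1-S_1-S_2-V_2$ enters only through the last equality in (\ref{eq:identity}). We never show that an encoder finds a typical codeword, or that a competing codeword is independent of the channel output. The vectors in (\ref{eq:means}) are fixed before the matrix is drawn, so no such question arises.
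\end{remark}

\begin{remark}
Equations (\ref{eq:identity}) and (\ref{eq:means}) hold whenever $P(\omega)>0$, for any $n,l_0,l_1,l_2$. The probability of correct decoding for the random code is therefore at least
\[
\sum_{\omega:\,P(\omega)>0}\frac{P(\omega)}{\big(1+q^kP(v_1|s_1)\big)\big(1+q^kP(v_2|s_2)\big)\big(1+q^{-l_0}/P(z|y)\big)}
\]
at every block length.
\end{remark}

\section{Nested coset codes for point-to-point channels with state}\label{sec:ptp}
\subsection{Definitions and capacity}
Codes, test channels and the capacity region $\CC(\tau)$ for one transmitter are defined as above, with user $2$ deleted.

\begin{definition}
A nested coset code over $\F_q$ has linear codes $\lambda_I\subseteq\lambda_O\subseteq\F_q^n$ and a map $f:\F_q\times\setS\to\setX$. Its messages index distinct cosets of $\lambda_I$ inside a single coset of $\lambda_O$. Given $m$ and $s$, the encoder sends $f(v,s)$, letter by letter, for some $v$ in the coset of $m$.
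\end{definition}

The converse of Gelfand and Pinsker \cite{GP}, in its cost-constrained form (see \cite{BCW}), states that every $R\in\CC(\tau)$ is at most the supremum of $I(V;Y)-I(V;S)$ over test channels for $\tau$. We may restrict $V$ to at most $|\setX||\setS|$ values. Indeed, keep $P(x,s|v)$ fixed and vary $P(v)$ subject to the $|\setX||\setS|$ linear equations that fix $P(x,s)$. The cost is unchanged and the objective is affine, so it is maximized at a vertex, which has at most that many nonzero entries.

\subsection{Achievability}
\begin{thm}\label{thm:ptp}
Let $q\ge|\setX||\setS|$ be a prime power. Every $R\in\CC(\tau)$ is achievable at cost $\tau$ by nested coset codes over $\F_q$.
\end{thm}
The field specified in \cite[Theorem 2]{PP} satisfies this condition on $q$.

\begin{proof}
For $R=0$, take $\lambda_I=\F_q^n$ and let $f$ give the cheapest input. Otherwise it suffices to treat a test channel with $V\in\F_q$ and a rate $R<I(V;Y)-I(V;S)=H(V|S)-H(V|Y)$. Repeat the proof of theorem \ref{thm:main} with $h=H(V|S)$, $l_2=0$, $v_2=0$, $b_2=0$ and $K_2=1$. It gives $\Pr(\text{good})\to1$.

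The rows of $\Phi$ are linearly dependent with probability at most $q^{k-n}\le2^{-2n\eps}$, so we may fix a realization in which they are independent. Put $\lambda_I=\ker\Phi$ and $\lambda_O=\ker\Psi$. The sets $\{v:\Phi v=b_1+(m,0)\}$ are then distinct cosets of $\lambda_I$ inside one coset of $\lambda_O$. When its conditional distribution is undefined, let the encoder choose any member of the coset of $m$. This is a nested coset code.
\end{proof}

\section{Stage II: Adding an unstructured layer}\label{sec:two}
Following Ahlswede and Han \cite{AH}, Padakandla and Pradhan combine the two kinds of coding. From here on the auxiliary variable of user $j$ in definition \ref{def:test} is a pair $(U_j,V_j)$, where $U_j$ lies in a finite set $\setU$ and $V_j$ lies in a finite Abelian group $\setV$. An outcome $\omega$ now includes $u_1,u_2$, and $Z=V_1+V_2$ as before.

\begin{definition}
For a real number $h$, let $\Delta=h-H(Z|U_1,U_2,Y)$. The region $\setR(P,h)$ consists of the pairs $(R_1,R_2)\in[0,\infty)^2$ with
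\begin{align*}
R_1&\le I(U_1;U_2,Y)-I(U_1;S_1)+\Delta,\\
R_2&\le I(U_2;U_1,Y)-I(U_2;S_2)+\Delta,\\
R_1+R_2&\le I(U_1,U_2;Y)+I(U_1;U_2)-I(U_1;S_1)-I(U_2;S_2)+\Delta .
\end{align*}
\end{definition}

\begin{thm}\label{thm:two}
If $P$ is a test channel for $\btau$, $\setV=\F_q$ and $h=\min_jH(V_j|U_j,S_j)$, then $\setR(P,h)\subseteq\CC(\btau)$.
\end{thm}

We isolate the one property of the algebraic code that the proof uses, so that it also serves for groups.

\begin{definition}
A number $h\ge0$ is a \emph{hash rate} for $P$ if, for every $\eps>0$ and all large $n$, there are an Abelian group $Q$ with $|Q|\le2^{nh}$ and a random homomorphism $\varphi:\setV^n\to Q$ such that
\begin{equation}\label{eq:hash}
\E\sum_{v':\,\varphi(v')=\varphi(v_j)}P(v'|u_j,s_j)\le2^{-n(h-2\eps)}\qquad\text{for all }\omega\in T,\ j=1,2.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:two}
If $h$ is a hash rate for a test channel $P$ for $\btau$, then $\setR(P,h)\subseteq\CC(\btau)$.
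\end{lemma}

\begin{proof}
With $g_j=H(U_j|S_j)+h$, the three inequalities read
\begin{gather*}
R_1\le g_1-H(U_1,Z|U_2,Y),\qquad R_2\le g_2-H(U_2,Z|U_1,Y),\\
R_1+R_2\le g_1+g_2-h-H(U_1,U_2,Z|Y).
\end{gather*}
Multiply a nonzero rate pair by a factor slightly less than $1$. We may thus assume that the last inequality is strict, and that the bound on $R_j$ is strict whenever $R_j>0$. Take $\eps$ so small that these strict inequalities have slack at least $10\eps$, and that $g_j-R_j\ge4\eps$ whenever $g_j>0$. Put
\[
|\setM_j|=\lfloor2^{nR_j}\rfloor,\qquad B_j=\lceil2^{n(g_j-R_j-4\eps)}\rceil,\qquad N_j=|\setM_j|B_j .
\]
Then $N_j\le2\cdot2^{n(g_j-4\eps)}$ if $g_j>0$, and $N_j=1$ if $g_j=0$.

\emph{The code.} Call $(u,\varphi(v))$ the \emph{label} of $(u,v)$. Independently of each other and of $\varphi$, draw uniform maps $F_j:\setU^n\times Q\to\setM_j\times\{1,\dots,B_j\}$ and uniform dithers $b_j\in\{1,\dots,B_j\}$. Encoder $j$ draws $(u_j,v_j)$ from $P(\cdot,\cdot|s_j)$ conditioned on $F_j(u_j,\varphi(v_j))=(m_j,b_j)$. The decoder gives each pair of labels $t'_j=(u'_j,c'_j)$ the weight
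\[
\mu(t'_1,t'_2)=\sum_{z':\,\varphi(z')=c'_1+c'_2}P(u'_1,u'_2,z'|y).
\]
A pair is \emph{eligible} if the second component of $F_j(t'_j)$ is $b_j$ for both $j$. The decoder draws an eligible pair with probability proportional to its weight, and outputs the first components of $F_1(t'_1)$ and $F_2(t'_2)$. Undefined draws are again arbitrary. Summing $\mu$ over $t'_1$ gives $P(u'_2|y)$, summing over $t'_2$ gives $P(u'_1|y)$, and summing over both gives $|Q|$.

\emph{The analysis.} Fix $\omega\in T$ and let $t_j=(u_j,\varphi(v_j))$. Since $\varphi$ is a homomorphism, $\mu(t_1,t_2)\ge P(u_1,u_2,z|y)$. Let $E_\omega$ be the event that $(m_j,b_j)=F_j(t_j)$ for both $j$, the outcome is $\omega$, and decoding is correct. For these values of $(m_j,b_j)$, let $L$ be the total weight of the eligible pairs that give a wrong message pair. The decoder is correct with probability at least $\mu(t_1,t_2)/(\mu(t_1,t_2)+L)$. As in (\ref{eq:identity}),
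\[
\Pr(E_\omega|\varphi,F_1,F_2)\ge\frac{P(\omega)}{K_1K_2K_3},
\]
where now
\[
K_j=N_j\sum_{(u',v'):\,F_j(u',\varphi(v'))=F_j(t_j)}P(u',v'|s_j),\qquad K_3=1+\frac{L}{P(u_1,u_2,z|y)} .
\]
If $N_j=1$, then $K_j=1$. Otherwise, a pair $(u',v')$ whose label differs from $t_j$ enters the sum with probability $1/N_j$, and (\ref{eq:hash}) bounds the contribution of the remaining pairs. Thus
\[
\E K_j\le1+N_jP(u_j|s_j)2^{-n(h-2\eps)}\le1+2\cdot2^{-n\eps}.
\]
Next, sort the pairs counted in $L$ by which labels differ from $(t_1,t_2)$, as in the proof of the Slepian--Wolf theorem \cite{SW}. Given $\varphi$, each differing label matches its dither with probability $1/B_j$, independently for the two users. A pair that differs only in label $j$ can give a wrong message only if $R_j>0$. Hence
\[
\E K_3\le1+\frac{1_{\{R_1>0\}}}{B_1P(u_1,z|u_2,y)}+\frac{1_{\{R_2>0\}}}{B_2P(u_2,z|u_1,y)}+\frac{|Q|}{B_1B_2P(u_1,u_2,z|y)}\le1+3\cdot2^{-n\eps},
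\]
by the definition of $T$ and the slack of $10\eps$. Applying (\ref{eq:jensen}) and summing over $\omega$ gives $\Pr(\text{good})\ge P(T)(1+3\cdot2^{-n\eps})^{-3}\to1$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:two}]
Let $\varphi$ be a uniform matrix with $k=\lfloor nh/\log q\rfloor$ rows. As in (\ref{eq:means}), the left side of (\ref{eq:hash}) is at most $P(v_j|u_j,s_j)+q^{-k}\le(1+q)2^{-n(h-\eps)}$. So $h$ is a hash rate, and lemma \ref{lem:two} applies.
\end{proof}

\section{Stage III: Codes over Abelian groups}\label{sec:three}
It remains to find hash rates for groups. Write $\setV=\bigoplus_{i=1}^I\Zg_{p_i^{r_i}}$ with each $p_i$ prime. For an integer vector $\theta$ with $0\le\theta_i\le r_i$, let
\[
\setH_\theta=\bigoplus_{i=1}^I p_i^{\theta_i}\Zg_{p_i^{r_i}},\qquad [V]_\theta=V+\setH_\theta .
\]
The next proof sorts vectors by the subgroup that contains their difference, as is usual for group codes \cite{SP}.

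\begin{lemma}\label{lem:group}
Suppose that $x_1,\dots,x_I\ge0$ satisfy
\begin{equation}\label{eq:lp}
\sum_i\frac{\theta_i}{r_i}x_i\le H([V_j]_\theta|U_j,S_j)\qquad\text{for all }\theta\text{ and }j=1,2 .
\end{equation}
Then $h=\sum_ix_i$ is a hash rate for $P$.
\end{lemma}

\begin{proof}
Let $k_i=\lfloor nx_i/(r_i\log p_i)\rfloor$ and $Q=\bigoplus_i(\Zg_{p_i^{r_i}})^{k_i}$, so that $2^{nh}/|\setV|\le|Q|\le2^{nh}$. Let $\varphi$ multiply component $i$ by a uniform $k_i\times n$ matrix over $\Zg_{p_i^{r_i}}$, independently for each $i$.

Given $v'$, let $\theta$ be the componentwise largest vector with $v'-v_j\in\setH_\theta^n$. The entries of component $i$ of $v'-v_j$ generate $p_i^{\theta_i}\Zg_{p_i^{r_i}}$, so their inner product with a uniform row is uniform on that subgroup. By (\ref{eq:lp}),
\[
\Pr\big(\varphi(v')=\varphi(v_j)\big)=\frac1{|Q|}\prod_ip_i^{k_i\theta_i}\le\frac{2^{nH([V_j]_\theta|U_j,S_j)}}{|Q|}.
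\]
The vectors $v'$ with a given $\theta$ have total conditional probability at most $P([v_j]_\theta|u_j,s_j)\le2^{-n(H([V_j]_\theta|U_j,S_j)-\eps)}$. Each $\theta$ therefore contributes at most $|\setV|2^{-n(h-\eps)}$ to the left side of (\ref{eq:hash}). The number of vectors $\theta$ does not depend on $n$, so (\ref{eq:hash}) holds for large $n$.
\end{proof}

\subsection{The cyclic case}
\begin{thm}\label{thm:cyclic}
If $P$ is a test channel for $\btau$, $\setV=\Zg_{p^r}$ and
\[
h=\min_{j=1,2}\ \min_{1\le\theta\le r}\ \frac r\theta H([V_j]_\theta|U_j,S_j),
\]
then $\setR(P,h)\subseteq\CC(\btau)$.
\end{thm}
\begin{proof}
Apply lemma \ref{lem:group} with $I=1$ and $x_1=h$, and then lemma \ref{lem:two}.
\end{proof}
The inner minimum is the source coding group entropy of \cite{PP}, in the first of the two forms given there. (The second form agrees with it for uniform $V_j$.) So this is \cite[Theorem 6]{PP}.

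\subsection{General finite Abelian groups}
For a probability vector $w=(w_1,\dots,w_I)$, let $\rho_j(w)$ be the least $\rho\in[0,\infty)$ such that
\begin{equation}\label{eq:rho}
\sum_i\theta_i\log p_i-H([V_j]_\theta|U_j,S_j)\le\rho\sum_i\frac{\theta_i}{r_i}w_i\qquad\text{for all }\theta ,
\end{equation}
and let $\rho_j(w)=\infty$ if there is none.

\begin{thm}\label{thm:group}
If $P$ is a test channel for $\btau$ and $h=\log|\setV|-\inf_w\max_j\rho_j(w)$, then $\setR(P,h)\subseteq\CC(\btau)$.
\end{thm}
\begin{proof}
Fix $w$ with $\rho=\max_j\rho_j(w)$ finite, and put $x_i=\max\{0,r_i\log p_i-\rho w_i\}$. Then $\sum_ix_i\ge\log|\setV|-\rho$. Given $\theta$, form $\theta'$ by setting $\theta_i$ to zero wherever $x_i=0$. By (\ref{eq:rho}), and because $[V_j]_{\theta'}$ is a function of $[V_j]_\theta$,
\[
\sum_i\frac{\theta_i}{r_i}x_i=\sum_i\theta'_i\log p_i-\rho\sum_i\frac{\theta'_i}{r_i}w_i\le H([V_j]_{\theta'}|U_j,S_j)\le H([V_j]_\theta|U_j,S_j).
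\]
So $x$ satisfies (\ref{eq:lp}). The nonnegative solutions of (\ref{eq:lp}) form a compact set, and hence one of them has $\sum_ix_i\ge h$. Since $\setR(P,h)$ grows with $h$, lemmas \ref{lem:group} and \ref{lem:two} complete the proof.
\end{proof}

\begin{remark}
Theorem \ref{thm:group} differs from the printed \cite[Theorem 7]{PP} in two ways. First, the left side of (\ref{eq:rho}) appears there as a mutual information, $I([V_j]_\theta;U_j,S_j)$. The two agree for uniform $V_j$. For nonuniform $V_j$ the mutual information cannot be used, since constant auxiliaries would then give a positive rate on every channel. Second, the printed statement has $\max_j\inf_w$ in place of $\inf_w\max_j$. These agree when one $w$ is optimal for both users. In general the printed statement fails, even for uniform $V_j$, as the appendix shows.
\end{remark}

\section{Concluding remarks}
The proof of theorem \ref{thm:main} uses two properties of a random linear map: it is additive, and two fixed distinct vectors rarely have the same image. Additivity lets the receiver read the messages from the sum. The collision probability gives the three means in (\ref{eq:means}). Over groups the collision probability depends on a subgroup, and this accounts for the group entropies. We have not considered the quasi-group code regions of \cite{HSP}, or the quantum channels of \cite{Pad}.

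\appendices
\section{Separate weights for the two users are not admissible}
Let $\setV=\Zg_2\oplus\Zg_2\oplus\Zg_3$. The states $S_1\in\Zg_3$ and $S_2\in\Zg_2^2$ are independent and uniform. The inputs are $X_1\in\Zg_2^2$ and $X_2\in\Zg_3$, all costs are zero, and
\[
Y=(X_1+S_2,\ S_1+X_2)\in\setV .
\]
Take $U_1,U_2$ constant, and take $X_1,X_2$ uniform and independent of each other and of the states. Put $V_1=(X_1,S_1)$ and $V_2=(S_2,X_2)$. Both are uniform on $\setV$, and $V_1+V_2=Y$.

The left side of (\ref{eq:rho}) is $\theta_3\log3$ for $j=1$ and $\theta_1+\theta_2$ for $j=2$. Thus $\rho_1(0,0,1)=\log3$ and $\rho_2(\frac12,\frac12,0)=2$, and strictly positive weights approach these values. With separate weights, a sum rate of $\log12-2=\log3$ would be achievable. We show that every achievable sum rate is at most $\frac12\log6$, which is smaller.

Fix a code and a message pair, and let $A=(X_1^n,S_1^n)$ and $B=(S_2^n,X_2^n)$. These are independent elements of $\setV^n$ with $A+B=Y^n$. As $A$ is determined by $S_1^n$ and $B$ by $S_2^n$, we have $H(A)=n\log3$ and $H(B)=2n$. Let $A',B'$ be independent copies.

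The three sums $A+A'+B$, $A+B'$ and $A'+B'$ determine all four variables. Indeed, the first two added together, less the third, give $2A+B$. Its binary part is $S_2^n$, which gives $B$. The ternary part of $2A$ then gives $S_1^n$ and so $A$, after which $B'$ and $A'$ follow. Therefore
\[
2H(A)+2H(B)\le H(A+A'+B)+2H(A+B).
\]
By data processing,
\[
H(A+A'+B)-H(A+B)=I(A';A+A'+B)\le I(A';A'+B)=H(A+B)-H(B).
\]
This is the Kaimanovich--Vershik inequality \cite{KV}; see \cite{MK} for related bounds on weighted sums. Together the two inequalities give
\[
H(A+B)\ge\frac{2H(A)+3H(B)}4=n\Big(\frac12\log3+\frac32\Big).
\]
This holds for every message pair, so
\[
I(M_1,M_2;Y^n)\le n\log12-n\Big(\frac12\log3+\frac32\Big)=\frac n2\log6 .
\]
Fano's inequality now yields $R_1+R_2\le\frac12\log6<\log3$.

\end{document}
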